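\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\e{\epsilon}
\def\grad{\nabla}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\W{\mathcal{W}}
\def\Sc{\mathcal{S}}
\def\Ec{\mathcal{E}}
\def\Dc{\mathcal{D}}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Avg}{Avg}

\title{On the burn-in time of Optimistic Mirror Descent (OMD)\\ for coherent saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Aeron and Mansour \cite{Ma} proved that Optimistic Mirror Descent (OMD) with exact gradients converges on coherent saddle point problems, and that the convergence is monotone after an unspecified number $n_0$ of iterations. The delay appears because coherence imposes the Minty inequality globally at one saddle point only, and within a Bregman radius $\e_0$ at the others. We determine the cost of this locality in Euclidean geometry, for problems of diameter $R$ with an $L$-Lipschitz gradient and a global error bound with constant $\mu$.

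Suppose that $\kappa=L/\mu$ and $R^2/\e_0$ exceed absolute constants and that the dimension is unrestricted. Then the worst-case value of $n_0$ for step-size $1/(3L)$ is $\Theta(\kappa^2R^2/\e_0)$. Moreover, no randomized first-order method reaches the $\e_0$-neighborhood of the solution set faster. With gradient noise of variance $\sigma^2\ge0$, the optimal number of queries for doing so is
\[
\Theta\Big(\frac{\kappa^2R^2}{\e_0}\Big(1+\frac{\sigma^2}{\mu^2\e_0}\Big)\Big),
\]
and mini-batch OMD attains it. Both lower bounds hold for strictly coherent problems. If every saddle point satisfies the Minty inequality globally, the factor $R^2/\e_0$ can be replaced by its logarithm, so the two notions of coherence are exponentially far apart.
\end{abstract}

\section{Introduction}
We ask how far the guarantees for Optimistic Mirror Descent (OMD) given in \cite{Mert}, and revised in \cite{Ma}, can be strengthened. Both papers study the saddle point (SP) problem
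\begin{equation}\label{eq:SP}
\min_{x_1\in\X_1}\max_{x_2\in\X_2} f(x_1,x_2).
\end{equation}
Here $\X_1,\X_2$ are compact convex subsets of Euclidean spaces, $\X:=\X_1\times\X_2$, and we assume that
\[
g(x):=(\grad_{x_1}f(x),-\grad_{x_2}f(x))
\]
is $L$-Lipschitz. The solution set $\X^*$ consists of the points $x^*$ with $f(x_1^*,x_2)\le f(x^*)\le f(x_1,x_2^*)$ for all $x\in\X$. A point $x^*\in\X$ satisfies the Stampacchia Variational Inequality (SVI) if $\ip{g(x^*)}{x-x^*}\ge0$ for all $x\in\X$. It satisfies the Minty Variational Inequality (MVI) if $\ip{g(x)}{x-x^*}\ge0$ for all $x\in\X$. Every saddle point satisfies (SVI).

As in \cite{Ma}, we fix a $K$-strongly convex function $h$ with an $L_h$-Lipschitz gradient, and set
\[
D(x',x):=h(x')-h(x)-\ip{\grad h(x)}{x'-x},\qquad
P_x(y):=\arg\min_{x'\in\X}\{\ip{y}{x-x'}+D(x',x)\}.
\]
We measure accuracy by $\Delta(x):=\min_{x^*\in\X^*}D(x^*,x)$. By the \emph{Euclidean case} we mean $h=\frac12\|\cdot\|^2$.

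For coherent problems, \cite{Mert} asserts that the Bregman divergence between the OMD iterates and their limit decreases from the first iteration on. Theorem 1 of \cite{Ma} establishes this only from some iteration $n_0$ on. That paper gives neither a bound on $n_0$ nor an example with $n_0>1$, and it leaves convergence rates open. We show that the delay is real, find its worst-case order under an error bound, and prove a matching lower bound for all first-order methods.

\subsection{Coherence and Error Bounds}
We use the definition of \cite{Ma}, which makes the radius in Condition 3 explicit.

\begin{definition}\label{def:coh}
(SP) is \textbf{coherent with radius $\e_0>0$} if
\begin{enumerate}
\item all solutions of (SVI) belong to $\X^*$;
\item some $p\in\X^*$ satisfies (MVI);
\item $\ip{g(x)}{x-x^*}\ge0$ whenever $x^*\in\X^*$, $x\in\X$ and $D(x^*,x)\le\e_0$.
\end{enumerate}
It is \textbf{strictly coherent} if also $\ip{g(x)}{x-p}>0$ for all $x\in\X\setminus\X^*$.
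\end{definition}

The arXiv version of \cite{Mert} uses a stronger definition, in which every saddle point satisfies (MVI). We call such problems \emph{globally coherent}.

An algorithm may be slow simply because $g$ is nearly zero far from $\X^*$. The following standard condition excludes this, and so isolates the effect of $\e_0$. Let $N_\X(x)$ be the normal cone, and let $\res(x):=\dist(0,g(x)+N_\X(x))$ be the residual.

\begin{definition}\label{def:eb}
(SP) has an \textbf{error bound} with constant $\mu\in(0,L]$ if $\res(x)\ge\mu\dist(x,\X^*)$ for all $x\in\X$. We write $\kappa:=L/\mu$.
\end{definition}

With an error bound, extragradient and optimistic methods converge linearly on monotone problems \cite{Tseng,Wei}, and the argument needs only global coherence (Remark \ref{rem:gap}). With a single solution of (MVI), the known dimension-free guarantees are polynomial rates for the smallest residual \cite{DangLan,DDJ}. Logarithmic dependence on the accuracy is possible at a cost polynomial in the dimension \cite{AFSZ}. For general smooth min-max problems, finding an approximate solution of (SVI) is PPAD-hard \cite{BC} and takes exponentially many queries \cite{BCCH}, but those results provide neither coherence nor an error bound. We are not aware of an earlier lower bound that rules out a global dimension-free linear rate when both are present.

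\subsection{Mirror Descent Algorithms and Oracles}
An \emph{oracle with variance $\sigma^2$} answers a query $x\in\X$ with a random vector that, given the past, has mean $g(x)$ and mean square error at most $\sigma^2$. The case $\sigma=0$ is that of exact gradients. A \emph{first-order algorithm} chooses each query as a measurable function of the earlier answers and a random seed. It may know $\X$ and all the parameters, and its output counts as a query.

\medskip
\noindent\textbf{Optimistic Mirror Descent (OMD)}: Starting from $X_1\in\X$, this algorithm computes
\begin{equation}\label{eq:OMD}
Y_n=P_{X_n}(-\gamma_n\hat g_n),\qquad X_{n+1}=P_{X_n}(-\gamma_n\hat r_n),
\end{equation}
where $\hat g_n$ and $\hat r_n$ are averages of $b$ oracle answers at $X_n$ and $Y_n$, respectively. It is also known as mirror-prox \cite{Nem} and, in the Euclidean case, as the extragradient method \cite{Kor}.

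\section{Main Results}
We begin with the \textbf{upper bounds} that the lower bounds will match. They follow by inserting the error bound into the local argument of \cite{Ma}, and the technique is standard.

\begin{theorem}[{Quantitative form of \cite[Theorem 1]{Ma}}]\label{thm:upper}
Suppose that (SP) is coherent with radius $\e_0$ and has an error bound with constant $\mu$. Let $\ell:=L_h/K$ and $\vartheta:=1/(75\ell^3\kappa^2)$, and run \eqref{eq:OMD} with $\gamma_n=K/(3L)$.
\begin{enumerate}
\item[(a)] With exact gradients, $X_n$ converges to some $x^*\in\X^*$, and there is an
\[
n_0\le1+1200\,\ell^7\kappa^2D(p,X_1)/\e_0
\]
such that $D(x^*,X_{n+1})\le D(x^*,X_n)$ and $\Delta(X_{n+1})\le(1-\vartheta)\Delta(X_n)$ for all $n\ge n_0$.
\item[(b)] Let $\e>0$, let the oracle have variance $\sigma^2$, and take $b=1+\lfloor75\ell^3K\sigma^2/(\mu^2\e)\rfloor$. Then $\tau:=\min\{n:\Delta(X_n)\le\e\}$ satisfies $\Ebb[\tau]\le1+150\,\ell^3\kappa^2D(p,X_1)/\e$.
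\end{enumerate}
\end{theorem}

Our main result says that \textbf{no first-order algorithm} reaches the region covered by Condition 3 faster, up to an absolute constant.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_*,\kappa_*>0$ for which the following holds in the Euclidean case. Let $L,\mu,R,\e_0>0$ and $\sigma\ge0$ satisfy
\begin{equation}\label{eq:range}
\kappa\ge\kappa_*\qquad\text{and}\qquad\e_0\le c_*R^2 .
\end{equation}
Then there is a product $\X$ of two Euclidean balls of sufficiently large dimension, with $\diam(\X)\le R$, such that for every first-order algorithm one can find a function $f$ on $\X$ and an oracle with variance $\sigma^2$ with the following properties.
\begin{enumerate}
\item[(a)] The field $g$ is $L$-Lipschitz, and (SP) is strictly coherent with radius $\e_0$ and has an error bound with constant $\mu$. On $\{\Delta\le\e_0\}$, $f$ coincides with a convex-concave function.
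\item[(b)] With probability at least $3/4$, each of the first
\[
\Big\lfloor c_*\,\frac{\kappa^2R^2}{\e_0}\Big(1+\frac{\sigma^2}{\mu^2\e_0}\Big)\Big\rfloor
\]
queries $x$ satisfies $\Delta(x)>\e_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
A problem that is coherent with radius $\e$ is coherent with every smaller radius. So, in the Euclidean case, for $\kappa\ge\kappa_*$ and $\e_0\le\e\le c_*R^2$, Theorems \ref{thm:upper}(b) and \ref{thm:lower} determine the dimension-free complexity of querying a point with $\Delta\le\e$ with probability $1/2$. It is
\[
\Theta\Big(\frac{\kappa^2R^2}{\e}\Big(1+\frac{\sigma^2}{\mu^2\e}\Big)\Big).
\]
For $\e<\e_0$ and exact gradients, OMD needs $O(\kappa^2(R^2/\e_0+\log(\e_0/\e)))$ queries. Under \eqref{eq:range}, this is optimal as long as $\e\ge\e_0\exp(-R^2/\e_0)$.
\end{remark}

\begin{remark}\label{rem:gap}
For a globally coherent problem, inequality \eqref{eq:key} below can be applied at every step to the saddle point attaining $\Delta(X_n)$. In the setting of Theorem \ref{thm:upper}(b), this gives $\Ebb[\Delta(X_{n+1})]\le(1-\vartheta)\Ebb[\Delta(X_n)]+\vartheta\e/2$. In the Euclidean case, $O(\kappa^2\log(R^2/\e))$ iterations then suffice. Passing from global coherence to Definition \ref{def:coh} thus turns $\log(R^2/\e_0)$ into $R^2/\e_0$, even when $\kappa$ is an absolute constant.
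\end{remark}

Theorem \ref{thm:lower} leaves open the possibility that OMD is slow but still monotone. The last result shows that \textbf{monotonicity can fail} as late as Theorem \ref{thm:upper}(a) allows, up to an absolute constant. In the Euclidean case it covers every step-size sequence admitted in \cite[Theorem 1]{Ma}.

\begin{theorem}\label{thm:mono}
Consider the Euclidean case, assume \eqref{eq:range}, and let $0<\inf_n\gamma_n\le\sup_n\gamma_n<1/L$. There is a problem as in Theorem \ref{thm:lower}(a), on a product $\X$ of two balls of sufficiently large dimension with $\diam(\X)\le R$, for which the following holds. OMD with exact gradients, started at the center of $\X$, converges to a saddle point $x^*$, and
\[
D(x^*,X_{n+1})>D(x^*,X_n)\qquad\text{for some }n\ge c_*\kappa^2R^2/\e_0 .
\]
\end{theorem}

\begin{remark}
The correction made in \cite[Theorem 1]{Ma} is therefore necessary, even under strict coherence. Letting $\mu\to0$ also shows that, without an error bound, $n_0$ cannot be bounded in terms of $L$, $R$, $\e_0$ and the step-sizes alone.
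\end{remark}

\section{Conclusions and Future Work}
Under an error bound, the radius $\e_0$ of \cite{Ma} divides a run of OMD into a burn-in and a phase of monotone linear convergence. In the Euclidean case and in the range \eqref{eq:range}, the burn-in has worst-case length $\Theta(\kappa^2R^2/\e_0)$, and no first-order method reaches the $\e_0$-neighborhood of $\X^*$ faster. The dimension of our examples grows polynomially with the number of queries, and in view of \cite{AFSZ} some growth is needed in Theorem \ref{thm:lower}. We have not determined the best trade-off with the dimension, the sharp dependence on $L_h/K$, or the optimal dependence on $\kappa$ after the burn-in.

\newpage
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}
We use two known properties of the prox-mapping.

\begin{lemma}[{\cite[Proposition B.4]{Mert}, \cite[Lemmas 2 and 3]{Ma}}]\label{lem:prox}
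For $x,x',z\in\X$ and any vectors $y,y'$,
\begin{align*}
\|P_x(y)-P_{x'}(y')\|&\le\big(L_h\|x-x'\|+\|y-y'\|\big)/K,\\
D(z,P_x(y'))&\le D(z,x)+\ip{y'}{P_x(y)-z}+\frac{1}{2K}\|y-y'\|^2-\frac K2\|P_x(y)-x\|^2 .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\gamma=K/(3L)$, $U_n=\hat g_n-g(X_n)$ and $U_n^+=\hat r_n-g(Y_n)$. We have $\|\hat g_n-\hat r_n\|^2\le3(L^2\|Y_n-X_n\|^2+\|U_n\|^2+\|U_n^+\|^2)$. So Lemma \ref{lem:prox} gives, for every $z\in\X$,
\[
D(z,X_{n+1})\le D(z,X_n)-\gamma\ip{\hat r_n}{Y_n-z}-\frac K3\|Y_n-X_n\|^2+\frac{K}{6L^2}\big(\|U_n\|^2+\|U_n^+\|^2\big).
\]
The optimality condition for $Y_n$ reads $(\grad h(X_n)-\grad h(Y_n))/\gamma-\hat g_n\in N_\X(Y_n)$. Hence $\res(Y_n)\le4\ell L\|Y_n-X_n\|+\|U_n\|$, and the error bound gives
\[
\dist(X_n,\X^*)\le5\ell\kappa\|Y_n-X_n\|+\|U_n\|/\mu .
\]
Since $\Delta\le\frac{L_h}{2}\dist(\cdot,\X^*)^2$, we get $\vartheta\Delta(X_n)\le\frac K3\|Y_n-X_n\|^2+\frac{K}{75L^2}\|U_n\|^2$. Therefore
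\begin{equation}\label{eq:key}
D(z,X_{n+1})\le D(z,X_n)-\vartheta\Delta(X_n)-\gamma\ip{\hat r_n}{Y_n-z}+\frac{K}{5L^2}\big(\|U_n\|^2+\|U_n^+\|^2\big).
\end{equation}

(a) Let $n_0$ be the first $n$ with $\Delta(X_n)\le\e_0/(16\ell^4)$. Summing \eqref{eq:key} with $z=p$ gives the stated bound on $n_0$.

Suppose that $z\in\X^*$ and $D(z,X_n)\le\e_0/(4\ell^3)$. By (SVI), $z=P_z(-\gamma g(z))$, so Lemma \ref{lem:prox} gives $\|Y_n-z\|\le2\ell\|X_n-z\|$. Thus $D(z,Y_n)\le4\ell^3D(z,X_n)\le\e_0$, and Condition 3 applies at $Y_n$. By \eqref{eq:key} and induction,
\begin{equation}\label{eq:capture}
D(z,X_{k+1})\le D(z,X_k)-\vartheta\Delta(X_k)\qquad\text{for all }k\ge n .
\end{equation}
Apply this for $n=n_0,n_0+1,\dots$ to the point $z$ attaining $\Delta(X_n)$. We obtain $\Delta(X_{n+1})\le(1-\vartheta)\Delta(X_n)$, and $\|X_k-X_n\|^2\le8\Delta(X_n)/K$ for $k\ge n$. So $X_n$ converges to some $x^*\in\X^*$, and $D(x^*,X_{n_0})\le4\ell\Delta(X_{n_0})\le\e_0/(4\ell^3)$. Now \eqref{eq:capture} applies to $z=x^*$ and $n=n_0$.

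(b) Take $z=p$ in \eqref{eq:key} and condition on the history before iteration $n$. The inner product has nonnegative conditional mean by (MVI). By the choice of $b$, the last term has conditional mean at most $\vartheta\e/2$. On $\{\tau>n\}$, the conditional mean of $D(p,X_{n+1})$ is thus at most $D(p,X_n)-\vartheta\e/2$. Summing up to the stopping time gives $\frac{\vartheta\e}{2}\sum_{n\ge1}\Pbb(\tau>n)\le D(p,X_1)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We build a problem with two parameters $N$ and $\lambda$, and rescale it at the end. There are five steps.
\begin{enumerate}
\item[\textbf{(i)}] Construct a vector field $V$ whose approximate zeros can be found only by discovering about $3N$ hidden directions in order.
\item[\textbf{(ii)}] Turn $V$ into a bounded saddle function $T$ whose approximate stationary points reveal approximate zeros of $V$. This function violates (MVI) by at most a constant.
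\item[\textbf{(iii)}] Construct a bounded function $F$ that satisfies (MVI) with a constant margin until $N$ further directions have been discovered. The margin compensates for $T$.
\item[\textbf{(iv)}] Add $F$ and $T$ to a convex-concave function, and switch them off near its solution set. Because they are bounded, this can be done at distance $O(\lambda)$ from a solution set of diameter about $\sqrt N$. This is what preserves the error bound.
\item[\textbf{(v)}] Choose the hidden directions at random, define the oracle, and rescale.
\end{enumerate}
Step (i) is a smooth variant of the fixed point constructions in \cite{LS,HPV}. The use of many copies of $\ip{V}{y-z}+\theta\|y-z\|^2$ in Step (ii), with an inner and an outer copy of one hard problem, is due to \cite{BC,BCCH}. We couple the copies differently, because we need constants that do not depend on the dimension. Step (v) follows \cite{CDHS,ACD}.

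\medskip
\noindent\textbf{Conventions.} The letters $C,c$ denote positive absolute constants that may change from line to line. A $C^2$ map is \emph{tame} if its values and the operator norms of its first two derivatives are bounded by an absolute constant. We use the standard fact that, for a function $\Xi$ on a Euclidean space,
\begin{equation}\label{eq:sqrt}
\Xi\ge0\ \text{ and }\ \|\grad^2\Xi\|\le C\quad\Longrightarrow\quad\|\grad\Xi\|^2\le2C\,\Xi .
\end{equation}
Fix a smooth nondecreasing $\phi:\R\to[0,1]$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Let $\chi(t):=\phi(2-|t|)$. Then $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $t\chi'(t)\le0$. For a function $\Xi$ of the two players' variables, put
\[
g_\Xi:=(\grad_{x_1}\Xi,-\grad_{x_2}\Xi),\qquad\Ec\Xi(x):=\ip{g_\Xi(x)}{x}.
\]
Thus $\Ec$ is a first-order differential operator, and $\Ec\Xi\ge0$ says that the origin satisfies (MVI).

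\subsubsection*{Step (i): a vector field with hidden zeros}

\begin{lemma}\label{lem:V}
Given orthonormal vectors $v_0,\dots,v_{3N+3}\in\R^m$, there is a map $V(y)=y-\Psi(y)$ on $\R^m$ with the following properties. The map $\Psi$ is tame, $\|\Psi\|\le10$, and $\Psi(y)=0$ for $\|y\|\ge12$. If $0\le k<N$ and
\begin{equation}\label{eq:blindV}
|\ip{y}{v_j}|\le1/2\qquad\text{for all }j>3k,
\end{equation}
then $\|V(y)\|\ge1/20$, and near $y$ the map $V$ coincides with a map determined by $v_0,\dots,v_{3k+3}$.
\end{lemma}

\begin{proof}
Define a tame curve on the unit sphere by
\[
\Gamma(j+t)=\cos\big(\tfrac\pi2\phi(t)\big)v_j+\sin\big(\tfrac\pi2\phi(t)\big)v_{j+1},\qquad t\in[0,1],\quad j=0,\dots,3N+2,
\]
and extend it by constants. In particular $\Gamma=v_0$ on $(-\infty,0]$. For $y\ne0$ let $\rho=\|y\|$ and $e=y/\rho$. With $j$ ranging over $0,\dots,3N$, put
\[
b_j=\phi\big(5\ip{e}{v_j}^2+5\ip{e}{v_{j+1}}^2-3\big),\qquad
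\zeta=\phi\Big(2\sum_jb_j-1\Big),\qquad s=\frac{\sum_jjb_j}{\sum_jb_j}.
\]
On the support of $b_j$, the projection of $e$ onto $\mathrm{span}(v_j,v_{j+1})$ has squared norm at least $3/5$. So near any point at most two of the $b_j$ are nonzero, and their indices are consecutive. Define
\begin{align*}
\Psi(y)={}&10\Big[1-\phi(\rho-1)+\phi(\rho-1)\big(1-\phi(\rho-2)\big)\,\zeta\,\big(1-\phi(s-2)\big)\Big]v_0\\
&+10\,\phi(\rho-2)\,\phi(12-\rho)\,\zeta\,\Gamma\big(s-3+6\phi(\rho-3)\big),
\end{align*}
where terms containing $\zeta$ are zero if $\sum_jb_j\le1/2$ or $\rho\le1$. Then $\Psi=10v_0$ for $\rho\le1$, and $\Psi=0$ for $\rho\ge12$. Where $\rho\ge1$ and $\sum_jb_j\ge1/2$, the first two derivatives of $\zeta$ and $s$ are bounded by $C$. Hence $\Psi$ is tame.

Since $\Gamma(s-3)=v_0$ whenever $\phi(s-2)<1$, we can always write $\Psi(y)=\alpha\Gamma(t)$ with $0\le\alpha\le10$. When $\alpha>0$, we may take $t=0$ if $\rho\le2$, and $t=\max\{0,s-3+6\phi(\rho-3)\}$ if $\rho>2$.

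Assume \eqref{eq:blindV}. If $\rho<1$, both claims are clear. Otherwise the $b_j$ with $j>3k$ vanish near $y$. There $s\le3k$ and $t\le3k+3$, so the formula involves only $v_0,\dots,v_{3k+3}$.

Suppose that $\|V(y)\|<1/20$. Then $1<\rho<11$, $\alpha>0$, and $\|e-\Gamma(t)\|\le2\|V(y)\|/\rho<1/10$. Thus $b_{\lfloor t\rfloor}=1$, which gives $\zeta=1$ and $|s-t|\le3/2$. If $\rho\le3$, then $t\in\{0,s-3\}$, so $t=0$, $s\le3/2$ and $\alpha=10$. If $3\le\rho\le4$, then again $\alpha=10$. In both cases $\|V(y)\|\ge6$, a contradiction. If $\rho\ge4$, then $t=s+3$, which contradicts $|s-t|\le3/2$.
\end{proof}

\subsubsection*{Step (ii): a bounded saddle function}
Let $\B$ be the closed ball of radius $12$ about the origin of $\R^m$. For $y\in\B$ we have $\|V(y)\|\le22$, and every vector of $N_\B(y)$ is a nonnegative multiple of $V(y)$. Let $\Lambda\ge1$ be an absolute bound on $\|DV\|$, and put $\chi_\B(y)=\phi(14-\|y\|)$. For $|\theta|\le5\Lambda$ define
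\begin{gather*}
J(\theta,y,z)=\ip{V(y)}{y-z}+\theta\|y-z\|^2,\qquad a(\theta)=\phi(3\Lambda+1-|\theta|),\\
M(\theta,y,z)=a(\theta)\chi_\B(y)\chi_\B(z)J(\theta,y,z).
\end{gather*}
Extend $a$ and $M$ to all $\theta$ with period $10\Lambda$. Both are tame. For every $\theta$, at least one of $a(\theta)$ and $a(\theta+5\Lambda)$ equals $1$. Although $M$ is periodic, the next lemma shows that $\partial_\theta M\ge0$ whenever $(y,z)$ is stationary.

\begin{lemma}\label{lem:M}
Let $y,z\in\B$, and let $\rho$ be the residual at $(y,z)$ of the problem $\min_{y\in\B}\max_{z\in\B}M(\theta,y,z)$. Then
\[
\partial_\theta M(\theta,y,z)\ge c\,a(\theta)\|V(y)\|^2-C\sqrt\rho .
\]
\end{lemma}

\begin{proof}
We may assume that $|\theta|\le5\Lambda$. We may also assume that $a=a(\theta)>0$, since otherwise $a'=0$ and $\partial_\theta M=0$. Then $\rho=ar$, where $r\le C$ is the residual for $J$. Put $\delta=y-z$. There are $n_y\in N_\B(y)$ and $n_z\in N_\B(z)$ with
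\begin{equation}\label{eq:twores}
\|V(y)+DV(y)^\top\delta+2\theta\delta+n_y\|\le r,\qquad\|V(y)+2\theta\delta+n_z\|\le r .
\end{equation}
Take inner products with $\delta$, and use $\ip{n_y}{\delta}\ge0\ge\ip{n_z}{\delta}$. This gives
\[
-r\|\delta\|\le J+\theta\|\delta\|^2\le r\|\delta\|+\Lambda\|\delta\|^2 .
\]
If $a'>0$, then $\theta<0$ and $J\ge-r\|\delta\|$. If $a'<0$, then $\theta>\Lambda$ and $J\le r\|\delta\|$. By \eqref{eq:sqrt}, $|a'|\le C\sqrt a$. So in all cases $a'J\ge-C\sqrt a\,r\ge-C\sqrt\rho$.

The first inequality in \eqref{eq:twores} also gives $\|V(y)\|\le\|V(y)+n_y\|\le r+C\|\delta\|$. Hence $a\|\delta\|^2\ge ca\|V(y)\|^2-C\sqrt\rho$. The claim follows from $\partial_\theta M=a'J+a\|\delta\|^2$.
\end{proof}

There is a multiset of $O(m^2)$ vectors in $\{\pm1\}^m$ whose uniformly random element $r$ has $4$-wise independent uniform coordinates \cite{ABI}. By adding negatives, we make it symmetric. Then $\Ebb\ip{r}{v}^2=\|v\|^2$ and $\Ebb\ip{r}{v}^4\le3\|v\|^4$ for all $v$. The Paley--Zygmund inequality and symmetry give
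\begin{equation}\label{eq:PZ}
\Pbb\big(\ip{r}{v}\ge\|v\|/2\big)\ge3/32 .
\end{equation}
Let $(r_i,\theta_i)_{i\in I}$ list all pairs of such a vector and a shift in $\{0,5\Lambda\}$. Write $\Avg$ for the average over $i\in I$.

Consider the variables $w=(u,(y_i)_{i\in I},(z_i)_{i\in I})$, with each block in $\R^m$. The minimizer owns $u$ and the $y_i$, and the maximizer owns the $z_i$. We use the Euclidean norm
\[
\|w\|^2=\|u\|^2+\Avg\big(\|y_i\|^2+\|z_i\|^2\big),
\]
and take gradients with respect to it. Let $\W$ be the set where all blocks lie in $\B$, so that $\diam(\W)\le C$. With a constant $\Omega$ to be chosen, define
\begin{align*}
T(w)&=\chi_\B(u)\Avg\Big[\alpha_i(u)\,M\big(\Omega\ip{r_i}{u}+\theta_i,\,y_i,\,z_i\big)\Big],&
\alpha_i(u)&=\phi\big(80\ip{r_i}{V(u)}\big),\\
\omega(w)&=\omega_0(u)+\Avg\,\omega_0(y_i),&
\omega_0(y)&=\chi\big(1600\|V(y)\|^2\big).
\end{align*}
Note that $\omega_0(y)=1$ if $\|V(y)\|\le1/40$, and that $\omega_0$ vanishes near any $y$ with $\|V(y)\|\ge1/20$. Let $\res_T$ denote the residual of the saddle point problem for $T$ on $\W$.

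\begin{lemma}\label{lem:T}
For a suitable absolute constant $\Omega$, the functions $T$ and $\omega$ are tame, $|\Ec T|+|\Ec\omega|\le C$ everywhere, and
\[
\res_T(w)+\omega(w)\ge c\qquad\text{for all }w\in\W .
\]
\end{lemma}

\begin{proof}
We first prove the lower bound, using constants that do not depend on $\Omega$. Let $\eta=\res_T(w)+\omega(w)$, and assume that $\eta\le1/64$. Then $\omega_0(u)<1$, so $v:=V(u)$ has norm greater than $1/40$. Let $M_i,a_i,\rho_i$ be the quantities of Lemma \ref{lem:M} for the $i$th term of $T$. Let $\rho_u=\dist(0,\grad_uT+N_\B(u))$. Then
\[
\res_T(w)^2=\rho_u^2+\Avg\big[(\alpha_i\rho_i)^2\big].
\]
We have $\alpha_i\ip{r_i}{v}\ge0$ and $\Avg|\ip{r_i}{DV(u)v}|\le C$. So Lemma \ref{lem:M} and the Cauchy--Schwarz inequality give
\begin{align*}
\ip{\grad_uT}{v}&\ge\Omega\Avg\big[\alpha_i\ip{r_i}{v}\,\partial_\theta M_i\big]-C\\
&\ge\Omega\Big(c\Avg\big[\alpha_ia_i\ip{r_i}{v}\|V(y_i)\|^2\big]-C\Avg\big[|\ip{r_i}{v}|\sqrt{\alpha_i\rho_i}\,\big]\Big)-C\\
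&\ge\Omega\Big(c\Avg\big[\alpha_ia_i\ip{r_i}{v}\|V(y_i)\|^2\big]-C\sqrt\eta\Big)-C .
\end{align*}
By \eqref{eq:PZ}, at least a fraction $3/64$ of the indices satisfy $\ip{r_i}{v}\ge1/80$ and $\alpha_i=a_i=1$. At most a fraction $\omega(w)\le1/64$ satisfy $\|V(y_i)\|\le1/40$. All terms of the last average are nonnegative, so
\[
\ip{\grad_uT}{v}\ge\Omega(c-C\sqrt\eta)-C .
\]
Choose an absolute $\eta_0\le1/64$ with $C\sqrt{\eta_0}\le c/2$, and then choose $\Omega$ with $\Omega c/2-C\ge22$. If $\eta\le\eta_0$, then $\ip{\grad_uT+n}{v}\ge22\ge\|v\|$ for every $n\in N_\B(u)$. This gives $\eta\ge\rho_u\ge1$, a contradiction. Hence $\res_T+\omega>\eta_0$ on $\W$.

Now $\Omega$ is fixed. Along a direction $(\dot u,(\dot y_i),(\dot z_i))$, the second derivative of the $i$th term of $T$ is bounded in absolute value by
\[
C\big(\|\dot u\|^2+\|\dot y_i\|^2+\|\dot z_i\|^2+\ip{r_i}{\dot u}^2+\ip{r_i}{DV(u)\dot u}^2+|\ip{r_i}{D^2V(u)[\dot u,\dot u]}|\big).
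\]
Since $\Avg\ip{r_i}{\cdot}^2=\|\cdot\|^2$, the average of these bounds is at most $C\|\dot w\|^2$. The first derivative is bounded in the same way, and $|T|\le C$. So $T$ is tame. The function $\omega$ is tame because $\omega_0$ is. Finally, the derivatives of $T$ and $\omega$ with respect to a block vanish if that block has norm above $14$. The remaining blocks form a vector of norm at most $C$, so $|\Ec T|+|\Ec\omega|\le C$.
\end{proof}

\subsubsection*{Step (iii): a bounded function with a Minty margin}
Introduce pairs $(\xi_k,\eta_k)\in\R^2$ for $k=1,\dots,N$. The minimizer owns $\xi_k$ and the maximizer owns $\eta_k$. The key observation is that $\Ec(\xi_k\eta_k)=0$. A switch that depends only on this product can therefore pass control from one pair to the next without affecting (MVI). Write $\tilde t=t\chi(t/3)$, so that $\tilde t=t$ for $|t|\le3$ and $\tilde t=0$ for $|t|\ge6$. Put $H_0=0$ and
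\[
H_k=\phi(4\tilde\xi_k\tilde\eta_k-1),\qquad A_k=(1-H_{k-1})H_k,\qquad A=\sum_{k=1}^NA_k,\qquad
F=\frac{1}{1+A}\sum_{k=1}^NA_k\tilde\xi_k^{\,2}.
\]

\begin{lemma}\label{lem:F}
The functions $F$ and $H_N$ are tame, and $|\Ec H_N|\le C$. If $\nu$ of the pairs lie outside $[-3,3]^2$, then
\[
\Ec F\ge H_N/144-C\nu .
\]
\end{lemma}

\begin{proof}
The claims about $H_N$ hold because it is a fixed compactly supported smooth function of one pair. Both $A$ and $\sum_kA_k\tilde\xi_k^{\,2}$ are nonnegative and at most $36A$. Their Hessians are bounded by $C$, since each pair occurs in at most two terms. By \eqref{eq:sqrt}, their gradients have norm at most $C\sqrt A$. The quotient rule now shows that $F$ is tame.

Let $\Ec_k=\xi_k\partial_{\xi_k}-\eta_k\partial_{\eta_k}$. Suppose that the $k$th pair lies in $[-3,3]^2$. Then $\Ec_kH_k=0$, and $H_k>0$ implies $|\xi_k|\ge1/12$. Hence
\[
\Ec_kF=\frac{2A_k\xi_k^2}{1+A}\ge\frac{A_k}{72(1+A)} .
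\]
For any other pair we have $|\Ec_kF|\le C$, because the partial derivative of $F$ in a variable vanishes when that variable exceeds $6$ in absolute value. Summing gives $\Ec F\ge A/(72(1+A))-C\nu$. Finally, $A_k\ge H_k-H_{k-1}$, so $A\ge H_N$ and $A/(1+A)\ge H_N/2$.
\end{proof}

\subsubsection*{Step (iv): a coherent problem with an error bound}
Add two more pairs, $(\xi_*,\eta_*)$ and $(t_1,t_2)$, with the first variable of each owned by the minimizer. The pair $(t_1,t_2)$ is needed only for Theorem \ref{thm:mono}. Write $\bar x=(x^\circ,\xi_*,\eta_*)$, where $x^\circ=(w,(\xi_k,\eta_k)_{k\le N},t_1,t_2)$. For a large parameter $\lambda$, let
\[
\Sc=\W\times[-2,2]^{2N}\times[0,\lambda]^2,\qquad\Z=\Sc\times\{(0,0)\},\qquad d=\dist(x^\circ,\Sc).
\]
The set $\Sc$ is a product of one convex set for each player. Accordingly, $d^2=d_1^2+d_2^2$. Put
\begin{gather*}
q=\frac{\xi_*^2-\eta_*^2}{2\lambda},\qquad s=\frac{\xi_*\eta_*-\lambda^2}{\lambda},\qquad\varrho=\frac{(\xi_*^2+\eta_*^2)^{1/2}}{\lambda},\\
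\Theta_0=\chi(q)\chi(s),\qquad\Theta_1=\chi(q/2)\chi(s/2).
\end{gather*}
Then $\Ec q=\lambda\varrho^2$ and $\Ec s=0$. Also $\lambda\varrho^2=2(q^2+(\lambda+s)^2)^{1/2}$. For large $\lambda$, it follows that $1.4\le\varrho\le1.5$ on the set $\{|q|,|s|\le4\}$, which contains the support of $\Theta_1$.

Let $\varrho_*=1-10^{-5}$. Fix a smooth $\Phi:[0,\infty)\to[\frac14,\frac12]$ with
\[
\Phi=\tfrac12\ \text{ outside }(\tfrac12,1),\qquad\Phi'\ge-\tfrac1{32},\qquad\Phi(\varrho_*)=\tfrac12-\tfrac1{200}.
\]
For example, $\Phi$ may decrease slowly on $[\frac12,\frac34]$ and increase on $[\varrho_*,1]$. Let $\psi(\varrho)=\varrho\,\Phi'(\varrho)$, so that $\psi\ge-\frac1{32}$. For a small $\beta>0$, define
\begin{equation}\label{eq:fbar}
\begin{split}
\bar f&=\tfrac12(d_1^2-d_2^2)+(1-\Theta_0)\,q+\Theta_1G+\psi(\varrho)\tanh(t_1-t_2),\\
G&=\beta F+\beta^2\big(T+(\omega+1-H_N)\,q\big).
\end{split}
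\end{equation}
Compare this with the convex-concave function $\bar f_0=\frac12(d_1^2-d_2^2)+q$. The difference $\bar f-\bar f_0$ is tame, and it vanishes with its gradient on $\{\varrho\le\frac12\}$. Near $(\xi_*,\eta_*)=(\lambda,\lambda)$, the factor $1-\Theta_0$ removes the pull of $q$ toward $\Z$. The last term of $G$ restores part of that pull once $\omega>0$ or $H_N<1$.

\begin{lemma}\label{lem:model}
There are absolute constants $\beta$ and $\lambda_0$ such that, for all $\lambda\ge\lambda_0$,
\begin{enumerate}
\item[(a)] every point of $\Z$ is a saddle point of $\bar f$ on the whole space;
\item[(b)] $\Ec\bar f>0$ outside $\Z$;
\item[(c)] $\|\grad\bar f(\bar x)\|\ge(c/\lambda)\dist(\bar x,\Z)$ for all $\bar x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $\beta\le1$ or on $\lambda$. We choose $\beta$ small first, and then $\lambda_0$ large.

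(a) Suppose that $d_1=0$ and $\xi_*=0$. Then $s=-\lambda$, so $\Theta_0=\Theta_1=0$ and $\bar f\le-\lambda\varrho^2/2+|\psi(\varrho)|$. This is nonpositive if $\lambda\ge8\max|\psi|$. In the same way, $\bar f\ge0$ if $d_2=0$ and $\eta_*=0$. This proves (a).

(b) and (c). Since $0\in\Sc$, we have $\Ec\big(\frac12(d_1^2-d_2^2)\big)\ge d^2$. Hence $\Ec\bar f_0\ge d^2+\lambda\varrho^2$. Also
\[
\|\grad\bar f_0\|^2=d^2+\varrho^2\ge\lambda^{-2}\dist(\bar x,\Z)^2 .
\]
So both claims hold wherever $\bar f=\bar f_0$ locally. All other points fall under one of the three cases below. Because $\|\grad\bar f_0\|\le\|\grad\bar f\|+C$, it suffices to show in each case that $\Ec\bar f>0$ and $\|\grad\bar f\|\ge c$.

\emph{Case 1: $\frac12\le\varrho\le1$.} Here $\Theta_0=\Theta_1=0$. We have $|\Ec(\psi(\varrho))|\le C$ and
\[
\Ec\tanh(t_1-t_2)=(t_1+t_2)/\cosh^2(t_1-t_2).
\]
The sum $t_1+t_2$ lies within $2d$ of $[0,2\lambda]$, and $-\frac1{32}\le\psi\le C$. Thus, for large $\lambda$,
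\[
\Ec\bar f\ge d^2+\lambda/4-\lambda/16-Cd-C>0 .
\]
The gradient of $\bar f$ in $(\xi_*,\eta_*)$ has norm at least $\varrho-C/\lambda\ge1/4$.

In the other two cases $|q|,|s|\le4$, so $\psi=0$ locally. We regard $\bar f$ as a function of $(x^\circ,q,s)$. Split $\Ec=\Ec^\circ+\Ec_*$, where $\Ec_*=\xi_*\partial_{\xi_*}-\eta_*\partial_{\eta_*}$. Then
\begin{equation}\label{eq:exit}
\Ec_*\bar f=\lambda\varrho^2\,\partial_q\bar f,\qquad\|\grad\bar f\|\ge|\Ec_*\bar f|/(\lambda\varrho)\ge\partial_q\bar f .
\end{equation}
At most $d^2$ of the pairs $(\xi_k,\eta_k)$ lie outside $[-3,3]^2$. So Lemmas \ref{lem:T} and \ref{lem:F} give
\begin{equation}\label{eq:EG}
\Ec^\circ G\ge\beta H_N/144-C\beta d^2-C\beta^2 .
\end{equation}

\emph{Case 2: $2<\max\{|q|,|s|\}\le4$.} Here $\Theta_0=0$ locally, so $\partial_q\bar f\ge1-C\beta\ge\frac12$. By \eqref{eq:exit} and \eqref{eq:EG}, $\|\grad\bar f\|\ge\frac12$ and $\Ec\bar f\ge(1-C\beta)d^2+\lambda/2-C>0$.

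\emph{Case 3: $\max\{|q|,|s|\}\le2$.} Here $\Theta_1=1$ and $\grad\Theta_1=0$. Since $q\chi'(q)\le0$,
\begin{equation}\label{eq:dq}
\partial_q\bar f=1-\Theta_0-q\chi'(q)\chi(s)+\beta^2(\omega+1-H_N)\ge\beta^2(\omega+1-H_N).
\end{equation}
Therefore
\[
\Ec\bar f\ge(1-C\beta)d^2+\lambda\beta^2(1-H_N)+\frac{\beta H_N}{144}-C\beta^2\ge\min\Big\{\lambda\beta^2,\frac{\beta}{144}\Big\}-C\beta^2>0 .
\]
If $\omega(w)\ge\beta^2$, then \eqref{eq:exit} and \eqref{eq:dq} give $\|\grad\bar f\|\ge\beta^4$. Suppose instead that $\omega(w)<\beta^2$, and let $w'$ be the projection of $w$ onto $\W$. The $w$-component of $g_{\bar f}$ is
\[
(w-w')+\beta^2\big(g_T(w)+q\,g_\omega(w)\big).
\]
Assume that its norm is less than $\beta^3$. Then $\|w-w'\|\le C\beta^2$, so $\omega(w')\le C\beta^2$. By \eqref{eq:sqrt}, $\|g_\omega(w)\|\le C\beta$. Since $w-w'\in N_\W(w')$,
\[
\res_T(w')\le\|g_T(w')+\beta^{-2}(w-w')\|\le C\beta .
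\]
For small $\beta$ this contradicts Lemma \ref{lem:T}. Hence $\|\grad\bar f\|\ge\beta^4$ throughout Case 3.
\end{proof}

\subsubsection*{Step (v): hiding the directions}
From now on $\beta$ is fixed, $\lambda\ge\lambda_0$ and $N\ge\lambda^2$. Let $e_1,\dots,e_N,e_*\in\R^m$ be orthonormal. Player $j$ now controls a vector $x_j$ made of that player's blocks of $w$, the scalar $t_j-\lambda/2$, and a new block $\hat x_j\in\R^m$. We substitute
\[
\xi_k=1+\ip{\hat x_1}{e_k},\quad\eta_k=1+\ip{\hat x_2}{e_k},\quad
\xi_*=\lambda+\ip{\hat x_1}{e_*},\quad\eta_*=\lambda+\ip{\hat x_2}{e_*}.
\]
This has the form $\bar x=\bar x^0+Qx$, where $Q$ acts on each player separately and $QQ^\top$ is the identity. The $x^\circ$-part of $\bar x^0$ lies in $\Sc$. Define
\[
f(x)=\bar f(\bar x^0+Qx),\qquad p=-Q^\top\bar x^0 .
\]
Let $\X_j$ be the ball of radius $R_0=C_1\sqrt N$ about the origin. Here $C_1$ is a large absolute constant; in particular we require $R_0\ge4\|p\|$, which is possible since $\lambda\le\sqrt N$.

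\begin{lemma}\label{lem:class}
There are absolute constants $L_0\ge2$ and $c_0>0$ such that $g$ is $L_0$-Lipschitz, and (SP) is strictly coherent with radius $\lambda^2/8$ and has an error bound with constant $c_0/\lambda$. Moreover, $\X^*=\{x\in\X:\bar x\in\Z\}$, and $f(x)=\bar f_0(\bar x)$ whenever $\Delta(x)\le\lambda^2/8$.
\end{lemma}

\begin{proof}
The Lipschitz bound holds because $\grad\bar f_0$ is $1$-Lipschitz and $\bar f-\bar f_0$ is tame. Let $\Z'=\{x:\bar x\in\Z\}$. This set is convex and contains $p$.

We first show that $\res(x)\ge\|g(x)\|/\sqrt2$ on $\X$. Write $x=x^\parallel+x^\perp$ with $x^\parallel=Q^\top Qx$. The vector $g(x)$ lies in the range of $Q^\top$. Consider player 1, as player 2 is treated in the same way. Put $\delta_*=\xi_*-\lambda$. We have $\|x_1^\parallel\|\le d_1+|\delta_*|+C\sqrt N$. Since $\bar f-\bar f_0$ is tame and the $x^\circ$-part of $\bar x^0$ lies in $\Sc$,
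\[
\ip{g_1(x)}{x_1}\ge d_1^2+\frac{\xi_*\delta_*}{\lambda}-C\|x_1^\parallel\|
\ge\frac{d_1^2+\delta_*^2}{\sqrt N}-C\big(d_1+|\delta_*|+\sqrt N\big).
\]
For large $C_1$, the right side is nonnegative whenever $\|x_1^\parallel\|\ge R_0/2$. A nonzero normal vector has the form $\alpha x_1$ with $\alpha>0$ and $\|x_1\|=R_0$. If $\|x_1^\parallel\|\ge R_0/2$, then $\|g_1+\alpha x_1\|\ge\|g_1\|$. Otherwise $\|x_1^\perp\|\ge\|x_1^\parallel\|$, and
\[
\|g_1+\alpha x_1\|^2\ge\|g_1+\alpha x_1^\parallel\|^2+\|\alpha x_1^\parallel\|^2\ge\tfrac12\|g_1\|^2 .
\]
This proves the bound on $\res$.

Next, let $x'$ be the projection of $x\in\X$ onto $\Z'$, and put $\delta=\|x-x'\|=\dist(\bar x,\Z)$. With $\alpha=\delta/(\delta+R_0/2)$, the point $(1-\alpha)x'+\alpha p$ lies in $\Z'\cap\X$ and is within $7\delta$ of $x$. Lemma \ref{lem:model}(c) now gives
\[
\res(x)\ge(c_0/\lambda)\dist(x,\Z'\cap\X).
\]
So all solutions of (SVI) lie in $\Z'\cap\X$, and these points are saddle points by Lemma \ref{lem:model}(a). Thus $\X^*=\Z'\cap\X$, and Condition 1 and the error bound hold.

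The strict form of Condition 2 follows from $\ip{g(x)}{x-p}=\Ec\bar f(\bar x)$, Lemma \ref{lem:model}(b), and $g=0$ on $\X^*$. Finally, if $x^*\in\X^*$ and $D(x^*,x)\le\lambda^2/8$, then $\varrho\le\frac12$ at $x$. There $f$ and its gradient agree with those of the convex-concave function $\bar f_0(\bar x^0+Qx)$. Monotonicity of the associated field gives Condition 3.
\end{proof}

We can now complete the proof of the theorem.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The oracle.} Let $g^0$ be the field associated with the first two terms of $\bar f$ in \eqref{eq:fbar}, viewed as a function of $x$. Then $\|g-g^0\|\le C_2$ for an absolute constant $C_2$. Given $\bar\sigma\ge0$, let $B_1,B_2,\dots$ be independent Bernoulli variables with mean $\varpi=C_2^2/(C_2^2+\bar\sigma^2)$. The oracle answers the $n$th query $x$ with
\[
g^0(x)+\frac{B_n}{\varpi}\big(g(x)-g^0(x)\big).
\]
This answer is unbiased, and its variance is at most $C_2^2(1-\varpi)/\varpi=\bar\sigma^2$.

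\emph{What a query reveals.} Let $\Dc_k=(e_1,\dots,e_k,v_0,\dots,v_{3k})$. For $0\le k<N$, call $x$ \emph{$k$-blind} if
\begin{itemize}
\item $|\ip{\hat x_j}{e}|\le1/10$ for $j=1,2$ and all $e\in\{e_{k+1},\dots,e_N,e_*\}$, and
\item each of the blocks $u$ and $y_i$ that lies in $\B$ satisfies \eqref{eq:blindV}.
\end{itemize}
At a $k$-blind point we have $|q|,|s|<1$. Hence
\begin{equation}\label{eq:far}
\varrho\ge1.4\qquad\text{and}\qquad\Delta(x)\ge\lambda^2\varrho^2/2>\lambda^2/8 .
\end{equation}
Near such a point, $\Theta_0=\Theta_1=1$ and $\psi=0$, and $\omega=0$ by Lemma \ref{lem:V}. The pairs with index $l>k$ lie in $(-2,2)^2$ and have $H_l=1$. In particular $H_N=1$, and $A_l=0$ for $l\ge k+2$. Locally, then,
\[
f=\tfrac12(d_1^2-d_2^2)+\beta F+\beta^2T,
\]
and $g^0$ comes from the first term alone. Together with Lemma \ref{lem:V}, this shows that at $k$-blind points $g^0(x)$ is given by a fixed measurable function of $(x,\Dc_k)$, and $g(x)$ by a fixed measurable function of $(x,\Dc_{k+1})$.

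\emph{Random directions.} Draw the two orthonormal families $(v_j)$ and $(e_1,\dots,e_N,e_*)$ independently and uniformly. Let $\bar n=\lfloor N/(8\varpi)\rfloor$ and $k_n=B_1+\dots+B_{n-1}$. By Markov's inequality, $k_{\bar n}<N$ with probability at least $7/8$. Condition on a sequence $(B_n)$ with this property and on the seed of the algorithm.

Consider a simulated run in which the $n$th query is answered using the two functions above with $k=k_n$, whether or not the query is $k_n$-blind. If $B_n=0$, only the first function is used. By induction, the $n$th simulated query is a function of $\Dc_{k_n}$.

Given $\Dc_{k_n}$, each remaining direction $e$ of either family is uniform on the unit sphere of a subspace of dimension at least $m/2$, provided $m\ge6N+8$. By the standard bound on spherical caps, $\Pbb(|\ip{y}{e}|>t)\le2\exp(-mt^2/(4\|y\|^2))$ for fixed $y\neq0$. The definition of blindness involves $O(N)$ directions and $O(m^2)$ blocks, each of norm at most $C\sqrt N$. So the probability that, for some $n\le\bar n$, the $n$th simulated query is not $k_n$-blind is at most
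\[
C\,\bar n\,N\,m^2\exp(-cm/N).
\]
This is at most $1/8$ for a suitable $m=O(N\log(N\bar n))$. When all these queries are blind, the true run coincides with the simulated one, again by induction.

Thus, with probability at least $3/4$, the first $\bar n$ true queries satisfy \eqref{eq:far}. By Fubini's theorem, the same bound holds for some fixed choice of the two families.

\emph{Rescaling.} Given $L,\mu,R,\e_0,\sigma$, set
\[
\lambda=\frac{c_0\kappa}{L_0},\qquad\varsigma=\frac{\sqrt{8\e_0}}{\lambda},\qquad
N=\Big\lfloor\frac{\lambda^2R^2}{64C_1^2\e_0}\Big\rfloor,\qquad
\bar\sigma=\frac{L_0\sigma}{L\varsigma}=\frac{c_0\sigma}{\mu\sqrt{8\e_0}} .
\]
For large $\kappa_*$ and small $c_*$, \eqref{eq:range} ensures that $\lambda\ge\lambda_0$ and $N\ge\lambda^2$. Replace $f$ by $(L\varsigma^2/L_0)f(\cdot/\varsigma)$ on $\varsigma\X$, and scale the oracle accordingly. The new diameter is $2\sqrt2\,C_1\varsigma\sqrt N\le R$. By Lemma \ref{lem:class}, the new problem has Lipschitz constant $L$, error bound constant $\mu$ and radius $\e_0$, and the oracle has variance $\sigma^2$. This proves (a). Part (b) follows from \eqref{eq:far} and
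\[
\bar n=\Big\lfloor\frac N8\Big(1+\frac{\bar\sigma^2}{C_2^2}\Big)\Big\rfloor\ge c\,\frac{\kappa^2R^2}{\e_0}\Big(1+\frac{\sigma^2}{\mu^2\e_0}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}
\begin{proof}
We use the problem of Lemma \ref{lem:class} before rescaling, where the step-sizes satisfy $0<\inf_n\gamma_n\le\sup_n\gamma_n<1/L_0\le1/2$. We may increase $\lambda_0$, and hence $\kappa_*$, and decrease $c_*$. All $O(\cdot)$ terms below have absolute constants. Write $\varrho_n$ and $\varrho_n'$ for the values of $\varrho$ at $X_n$ and $Y_n$.

OMD with exact gradients and $X_1=0$ is a deterministic algorithm that makes two queries per iteration. By the proof of Theorem \ref{thm:lower} with $\bar\sigma=0$, we can choose the hidden directions so that
\begin{equation}\label{eq:late}
\varrho_n\ge1.4\qquad\text{for all }n\le N/16-1 .
\end{equation}
We follow the trajectory in three steps.

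\textbf{(i) The iterates approach $\X^*$ and $d$ stays bounded.} Lemma \ref{lem:prox} and (MVI) give
\[
\|X_{n+1}-p\|^2\le\|X_n-p\|^2-(1-\gamma_n^2L_0^2)\|Y_n-X_n\|^2 .
\]
So $\|X_n-p\|\le\|p\|$ and $Y_n-X_n\to0$. Since $g(p)=0$, the points $X_n-\gamma_ng(X_n)$ and $X_n-\gamma_ng(Y_n)$ have norm at most $4\|p\|\le R_0$. The projections in \eqref{eq:OMD} are therefore inactive, and the iterates stay in the range of $Q^\top$, on which $Q$ is an isometry. It follows that $g(X_n)\to0$, and $\varrho_n\to0$ by the error bound.

Let $\Pi$ be the projection onto $\Sc$. The $x^\circ$-component of $g_{\bar f}$ is $x^\circ-\Pi x^\circ+O(1)$. The map $x^\circ\mapsto x^\circ-\Pi x^\circ$ is $1$-Lipschitz, and $\Pi$ is constant on the segment from $x^\circ$ to $\Pi x^\circ$. Hence
\begin{equation}\label{eq:circ}
X_{n+1}^\circ=X_n^\circ-\gamma_n(1-\gamma_n)(X_n^\circ-\Pi X_n^\circ)+O(\gamma_n).
\end{equation}
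Thus $d(X_{n+1})\le(1-\gamma_n/2)\,d(X_n)+C\gamma_n$. Since $d(X_1)=0$, we get $d(X_n)\le C$ for all $n$.

\textbf{(ii) The final approach.} Let $n_1$ be the first $n$ with $\varrho_n\le1.2$. By \eqref{eq:late}, $n_1>N/16-1$. The $(\xi_*,\eta_*)$-component of $g_{\bar f}$ has norm at most $\varrho+C$. For large $\lambda$, it follows that $\varrho_n>1.2$ implies $\varrho_n',\varrho_{n+1}\ge1.1$. So $\varrho_{n_1}\ge1.1$, and $\psi$ vanishes at all earlier queries. In particular, $t_1=t_2=\lambda/2$ at $X_{n_1}$.

Consider a point with $\varrho\le1.2$ and $t_1=t_2\in[0,\lambda]$. There $\Theta_0$ and $\Theta_1$ vanish locally and $\tanh(t_1-t_2)=0$. So the $(\xi_*,\eta_*)$-component of $g_{\bar f}$ is $(\xi_*,\eta_*)/\lambda$, and both $t$-components equal $\psi(\varrho)$. As long as the queries from iteration $n_1$ on are of this kind,
\[
\varrho_n'=(1-\gamma_n/\lambda)\varrho_n,\qquad\varrho_{n+1}=\varrho_n-\gamma_n\varrho_n'/\lambda .
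\]
The common value $t^{(n)}$ of $t_1$ and $t_2$ at $X_n$ then satisfies
\[
t^{(n+1)}-t^{(n)}=-\gamma_n\psi(\varrho_n')=\lambda(\varrho_{n+1}-\varrho_n)\Phi'(\varrho_n')
=\lambda\big(\Phi(\varrho_{n+1})-\Phi(\varrho_n)\big)+O(\varrho_n-\varrho_{n+1}).
\]
The last step uses that $\Phi'$ is Lipschitz and that $\varrho_n,\varrho_n',\varrho_{n+1}$ are within $O(1/\lambda)$ of one another. Summing gives
\[
t^{(n)}=\lambda\Phi(\varrho_n)+O(1).
\]
The value at $Y_n$ differs from $t^{(n)}$ by $O(1)$. Since $\frac14\le\Phi\le\frac12$, both lie in $[0,\lambda]$ for large $\lambda$. By induction, these formulas hold for all $n\ge n_1$.

Once $\varrho_n\le\frac12$, the sequence $t^{(n)}$ is constant and equal to $\lambda/2+O(1)$. For $n\ge n_1$, the variables $w$ and $(\xi_k,\eta_k)$ obey \eqref{eq:circ} with no error term. They move along a segment of length at most $C$ and converge to their projection onto $\W\times[-2,2]^{2N}$. Hence $X_n$ converges to some $x^*\in\X^*$, and
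\begin{equation}\label{eq:profile}
\frac{2D(x^*,X_n)}{\lambda^2}=\varrho_n^2+2\big(\Phi(\varrho_n)-\tfrac12\big)^2+O(1/\lambda)\qquad\text{for all }n\ge n_1 .
\end{equation}

\textbf{(iii) The distance increases.} For $n\ge n_1$, the sequence $\varrho_n$ decreases from at least $1.1$ to $0$ in steps of size $O(1/\lambda)$. So it passes within $O(1/\lambda)$ of $1$, and later within $O(1/\lambda)$ of $\varrho_*$. At the first of these times, the right side of \eqref{eq:profile} is $1+O(1/\lambda)$. At the second it is
\[
\varrho_*^2+\frac{2}{200^2}+O(1/\lambda)\ge1+3\cdot10^{-5}-O(1/\lambda).
\]
For large $\lambda_0$, the second value exceeds the first. Therefore $D(x^*,X_{n+1})>D(x^*,X_n)$ for some $n\ge n_1>N/16-1$. With the parameters chosen in the proof of Theorem \ref{thm:lower}, $N/16-1\ge c_*\kappa^2R^2/\e_0$, and rescaling preserves the increase.
\end{proof}

\end{document}
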